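# Latent Dimension and the NG-SM Kernel: Universality and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view Gaussian process latent variable model of Yang et al. gives each view a Next-Gen Spectral Mixture (NG-SM) kernel, a family claimed to approximate every continuous kernel. The claim fails on every input set that contains a smooth arc. The inputs of a latent variable model are learned, however, so we ask how many latent dimensions make it approximately true. For data of intrinsic dimension $d$ and latent dimension $D$, put $\delta=d/D$. We construct one Lipschitz embedding on which NG-SM kernels approximate every continuous covariance of variance at most one, with uniform error $\delta(\log(1/\delta)+6)$. No Lipschitz embedding achieves less than $(\frac12-o(1))\,\delta\log(1/\delta)$. Accuracy $\varepsilon$ therefore takes $\Theta(d\varepsilon^{-1}\log\varepsilon^{-1})$ latent dimensions, with the leading constant determined to a factor of two. The lower bound rests on a new Fourier estimate for measures on Lipschitz images of a cube.

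## 1 Introduction

A multi-view Gaussian process latent variable model explains several views of the same objects by shared latent points and one kernel per view. Yang et al. [1] use the NG-SM kernel, whose random features contain two frequencies each, as in [2, 3]. They assert that enough mixture components approximate any continuous kernel.

With fixed inputs this cannot hold, because every NG-SM kernel satisfies $k(x,x)\le k(0,0)$. Jawaid et al. [4] point out that two-frequency features restrict the class of kernels, and prove that sampling them from the target's spectrum is biased. The density theorem of Shen et al. [5] lets arbitrarily many frequencies interact, so it does not apply.

These observations do not settle the matter for a latent variable model, which can move its inputs. Spatial statisticians exploit the same freedom by deforming space [6] or adding dimensions [7]. We therefore ask:

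*How large must a shared latent space be for NG-SM kernels to approximate the covariance of every view?*

We prove the following.

- **A universal embedding.** One Lipschitz embedding, chosen before the views are seen, has error at most $\delta(\log(1/\delta)+6)$ for all views.
- **A matching lower bound.** Every Lipschitz embedding has error at least $(\frac12-o(1))\delta\log(1/\delta)$, whatever the number of mixture components. The main step finds a measure on the latent set whose Fourier transform has a gap of almost $d/D$ at high frequencies.
- **No finite dimension is universal.** There are $D+1$ fixed views that no continuous embedding in $\mathbb R^D$ fits with error below $cD^{-2}\log(eD)$, even if it is learned from them.

**Table 1.** The closest earlier results.

| Approximants | Inputs | Conclusion | Reference |
|---|---|---|---|
| Kernels with many interacting frequencies | Fixed | Dense in harmonizable kernels | [5] |
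| Two-frequency kernels | Fixed | Spectral sampling is biased | [4] |
| Fourier transforms of complex measures | Specially built manifolds | Interpolate all continuous functions | [11–13] |
| Two-frequency kernels | Best Lipschitz embedding | Error of order $\delta\log(e/\delta)$ | This paper |

## 2 Background

**The NG-SM kernel.** With $a=(w_1+w_2)/2$ and $b=(w_1-w_2)/2$, a two-frequency feature is
$$f_{a,b}(x)=\tfrac12\big(e^{iw_1\cdot x}+e^{iw_2\cdot x}\big)=e^{ia\cdot x}\cos(b\cdot x).$$
Let $\mathcal N$ be the class of kernels
$$k(x,y)=\operatorname{Re}\int f_{a,b}(x)\overline{f_{a,b}(y)}\,d\mu(a,b),\tag{1}$$
where $\mu$ is any finite positive measure on $\mathbb R^{2D}$. NG-SM kernels arise when $\mu$ is a Gaussian mixture. Discretizing $\mu$ and taking small variances shows that they are uniformly dense in $\mathcal N$ on compact sets. The class $\mathcal N$ also contains every realization of the random feature estimator of [1], and the flow-based kernels of [8].

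**Shared latent embeddings.** Objects are indexed by $S=[0,1]^d$ and placed in latent space by a continuous map $h:S\to\mathbb R^D$. We call $h$ an embedding without requiring injectivity. A view is an element of
$$\mathcal K=\{K:S\times S\to\mathbb R \text{ continuous, positive semidefinite, } K(s,s)\le1\}.$$
Define
$$\operatorname{dist}(K,h)=\inf_{k\in\mathcal N}\max_{s,t}|K(s,t)-k(h(s),h(t))|,\qquad \operatorname{err}(h)=\sup_{K\in\mathcal K}\operatorname{dist}(K,h).$$
Since $\operatorname{dist}$ is 1-Lipschitz in $K$, the supremum can be restricted to one fixed countable family of views.

**Superpositions and thin sets.** Our construction uses the overlapping cell systems of Kolmogorov [9], in the Baire category form of Kahane [10]. Kahane [11], McGehee and Woodward [12], and Müller [13] built Helson curves and manifolds, on which every continuous function is a Fourier transform. Those results allow complex coefficients, whereas (1) is a positive mixture of rank-one kernels. We know of no earlier bound like Theorem 2 below.

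**Bounded features.** Truncating a Gaussian vector, and showing through its first Hermite component that truncation must lose something, are standard tools for Grothendieck-type inequalities [14, 15]. We borrow both. They account for the logarithm in our rate.

## 3 Methodology

The construction is in §3.1. A general obstruction follows in §3.2, and it is applied to Lipschitz embeddings in §3.3 and to continuous ones in §3.4.

### 3.1 One Embedding for All Views

On generic points, $b$ controls the amplitudes of a feature and $a$ controls its phases.

**Lemma 1.** Let $x_1,\dots,x_n\in\mathbb R$ be linearly independent over $\mathbb Q$. Let $C$ be a real positive semidefinite matrix with $C_{ii}\le1$, and let $B,\eta>0$. Some $k\in\mathcal N$ on $\mathbb R$ satisfies
$$|k(x_i,x_j)-C_{ij}|\le3e^{-B^2}+\eta,\qquad k(x_i,x_i)\le1+\eta,\qquad \sup_xk(x,x)\le B^2 .$$

*Proof.* See App. B.1.

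A continuous latent coordinate must pass between such points, and there the error can be of order $B^2$. We arrange that at most $d$ of the $D$ coordinates are in transition at any object. Balancing $\delta B^2$ against $e^{-B^2}$ gives the following bound.

**Theorem 1 (Universal embedding).** Let $1\le d<D$ and $\delta=d/D$. There is a Lipschitz map $h:S\to\mathbb R^D$ with
$$\operatorname{err}(h)\le\delta\big(\log(1/\delta)+6\big).$$

*Proof.* See App. B.2.

### 3.2 An Obstruction to Approximation

Some views need a large total weight on features whose amplitudes oscillate. If these features cannot all be small where the view has zero variance, the approximation fails. To quantify this, define for $0<\gamma\le1$
$$\beta(\gamma)=\sup_{\Lambda\ge1}\Big[\frac{2}{\gamma\Lambda}+5+16(\Lambda+1)e^{\Lambda}\Big]^{-1}.$$
The choices $\Lambda=1$ and $\Lambda=\log(1/\gamma)-3\log\log(1/\gamma)$ give
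$$\beta(\gamma)\ge\gamma/94,\qquad \beta(\gamma)\ge\big(\tfrac12-o(1)\big)\gamma\log(1/\gamma)\quad(\gamma\to0).\tag{2}$$

**Proposition 1.** Let $\nu_1$ be a non-atomic probability measure on $S$, let $U\supset\operatorname{supp}\nu_1$ be relatively open, and let $\eta>0$. There is $K\in\mathcal K$, depending only on $(D,\eta,\nu_1,U)$, with the following property. Suppose that a continuous $h:S\to\mathbb R^D$ and a measure $\nu_0$ of mass at most one on $S\setminus U$ satisfy, for every $b\in\mathbb R^D$,
$$\operatorname{osc}(b\cdot h;\operatorname{supp}\nu_1)>D\quad\Longrightarrow\quad\int\cos^2(b\cdot h)\,d\nu_0\ge\gamma/2.\tag{3}$$
Then $\operatorname{dist}(K,h)\ge\beta(\gamma)-3\eta$.

*Proof.* See App. C.

### 3.3 Optimality Among Lipschitz Embeddings

Condition (3) follows from a bound on a Fourier transform. Lebesgue measure need not supply a good one, because a coordinate of $h$ may vary only on a very small set. We find a suitable measure on a possibly lower-dimensional subset of the cube.

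**Theorem 2 (Fourier gap).** Let $1\le d<D$, let $h:S\to\mathbb R^D$ be Lipschitz, and let $0<\gamma<d/D$. There are a non-atomic probability measure $\nu$ on $S$, a subspace $V\subset\mathbb R^D$, and $R>0$ such that $h(\operatorname{supp}\nu)$ lies in a translate of $V$ and
$$\Big|\int e^{ib\cdot h}\,d\nu\Big|\le1-\gamma\qquad\text{for all } b\in V \text{ with } |b|\ge R.\tag{4}$$
The case $V=\{0\}$ is allowed; it cannot occur for injective $h$.

*Proof.* See App. D.1.

**Theorem 3 (Matching lower bound).** For $1\le d<D$, every Lipschitz $h:S\to\mathbb R^D$ has $\operatorname{err}(h)\ge\beta(d/D)$.

*Proof.* See App. D.2.

Let $D^*(d,\varepsilon)$ be the least $D$ for which some Lipschitz $h$ has $\operatorname{err}(h)\le\varepsilon$. Appending zero coordinates does not change $\operatorname{err}(h)$, so Theorem 3 also bounds the error below by a constant when $D\le d$. Theorems 1 and 3, with (2), answer our question.

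**Corollary 1.** As $\varepsilon\to0$, uniformly in $d$,
$$\big(\tfrac12-o(1)\big)\frac d\varepsilon\log\frac1\varepsilon\ \le\ D^*(d,\varepsilon)\ \le\ \big(1+o(1)\big)\frac d\varepsilon\log\frac1\varepsilon .$$

### 3.4 Continuous Embeddings and Finitely Many Views

A polynomial obstruction remains when the embedding is merely continuous and is fitted to finitely many views.

**Theorem 4.** For all $d,D\ge1$ there are $K_0,\dots,K_D\in\mathcal K$ such that every continuous $h:S\to\mathbb R^D$ satisfies
$$\max_j\operatorname{dist}(K_j,h)\ge\tfrac12\beta\Big(\frac1{64D^2}\Big)\ge\frac{c\log(eD)}{D^2},$$
where $c>0$ is an absolute constant.

*Proof.* See App. E.

## 4 Examples

### 4.1 Finite Data Sets

Letting $B\to\infty$ in Lemma 1 shows that NG-SM Gram matrices are dense in the positive semidefinite cone for almost every finite set of points in $\mathbb R$. The lower bounds therefore concern the approximation of a view on the whole continuum of objects.

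### 4.2 Smooth Encoders

**Corollary 2.** If a continuous $h$ is $C^1$ along some line segment of $S$, then $\operatorname{err}(h)\ge1/94$, whatever $D$ is.

*Proof.* See App. D.3.

In particular, the universality claim of [1] fails on every ball, including balls far from the origin. For small $\delta$, the embedding of Theorem 1 is necessarily not $C^1$ along any segment.

## 5 Conclusion

NG-SM kernels are not universal on a connected data space in any finite latent dimension. They become universal in the limit $D/d\to\infty$, and one Lipschitz embedding then serves all views. The best error attainable by such an embedding is $(d/D)\log(D/d)$, up to an asymptotic factor of two.

# Appendices

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\operatorname{osc}(\phi;E)$ | $\sup_E\phi-\inf_E\phi$ |
| $P_W$ | Orthogonal projection onto $W$ |
| $\lVert T\rVert$, $\mathbf M(T)$ | Mass measure and total mass of a current $T$ |
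| $T\llcorner E$ | Restriction of $T$ to $E$ |

A *maximal basis* of a compact set $Z\subset\mathbb R^D$ is a basis of $\operatorname{span}Z$, chosen from $Z$, that spans the largest volume. By Cramer's rule, every element of $Z$ has coordinates in $[-1,1]$ in such a basis.

## B The Universal Embedding

### B.1 Proof of Lemma 1

Let $G$ be a circular complex Gaussian vector with $\mathbb EG_i\overline{G_j}=C_{ij}$. Put $\widetilde G_i=G_i\min(1,B/|G_i|)$ and $R_i=G_i-\widetilde G_i$. Let $Z$ be standard circular Gaussian, so that $|Z|^2$ is exponential with mean one. Then
$$\mathbb E|R_i|^2\le\mathbb E|Z|(|Z|-B)_+\le\mathbb E(|Z|^2-B^2)_+=e^{-B^2}.$$
If $\sigma^2=C_{ii}>0$, conditioning on $G_i$ and using $|C_{ij}|\le\sigma\le1$ gives
$$|\mathbb ER_i\overline{G_j}|=\frac{|C_{ij}|}{\sigma}\,\mathbb E|Z|(\sigma|Z|-B)_+\le e^{-B^2}.$$
If $\sigma=0$, the left side vanishes. Hence $|\mathbb E\widetilde G_i\overline{\widetilde G_j}-C_{ij}|\le3e^{-B^2}$, and $\mathbb E|\widetilde G_i|^2\le1$.

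By Kronecker's theorem, the vectors $(e^{iwx_j})_j$ with $w\in\mathbb R$ are dense in the torus. Choosing $a$ and $b$ separately, the vectors $(Bf_{a,b}(x_j))_j$ are therefore dense in the polydisc of radius $B$. Round $\widetilde G$ to a sufficiently fine finite net of these vectors. Take $\mu$ to be $B^2$ times the law of the resulting pair $(a,b)$. ∎

### B.2 Proof of Theorem 1

Let $\Psi$ be the set of curves $\psi:[0,1]\to[0,1]^D$ with nondecreasing coordinates and $\sum_q\psi_q(t)=t$. Let $\mathcal F$ be the set of 1-Lipschitz maps $[0,1]^d\to[-1,1]$. Both are compact in the uniform norm. A pair $(\psi,F)$ defines the Lipschitz map
$$h_q(s)=F\big(\psi_q(s_1),\dots,\psi_q(s_d)\big),\qquad q=1,\dots,D.$$

Put $B^2=\log(1/\delta)$. For $K\in\mathcal K$ and $\eta>0$, the set of pairs with $\operatorname{dist}(K,h)<\delta(B^2+6)+\eta$ is open. We show that it is dense. Baire's theorem, applied to a countable dense family of $K$ and to $\eta=1,\frac12,\frac13,\dots$, then proves the result.

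**Step 1: cells.** Given $\psi$, first mix it slightly with $t\mapsto(t/D,\dots,t/D)$, so that all coordinates increase strictly. On each interval $[i/n,(i+1)/n]$, replace it by the staircase with the same endpoints that moves the coordinates one after another at unit speed. This changes each coordinate by at most $1/n$.

Remove from $[0,1]$ the open intervals on which $\psi_q$ moves. What remains is a finite union of closed intervals of length at most $2/n$, on which $\psi_q$ takes distinct constant values. Call a product of $d$ such intervals a $q$-cell. Each $t\in[0,1]$ is removed for at most one $q$. Therefore each $s\in S$ lies in a $q$-cell for all but at most $d$ values of $q$.

**Step 2: kernels.** Shrink $F$ slightly and add finitely many small Lipschitz bumps, so that for each $q$ the values of $h_q$ on the $q$-cells are rationally independent. Choose a point in each $q$-cell. Let $k_q$ be given by Lemma 1 for these values and the Gram matrix of $K$ at these points. Then
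$$k(x,y)=\frac1D\sum_qk_q(x_q,y_q)$$
belongs to $\mathcal N$.

**Step 3: error.** Fix $s,t$. Up to terms that can be made uniformly small, by enlarging $n$ and lowering the tolerance in Lemma 1,
$$|k_q(h_q(s),h_q(t))-K(s,t)|\le\begin{cases}3\delta&\text{if both points lie in $q$-cells,}\\ B+1&\text{if exactly one does,}\\ B^2+1&\text{if neither does.}\end{cases}$$
The last two bounds use Cauchy–Schwarz. If the third case occurs for $j$ indices, then $j\le d$ and the second occurs for at most $2(d-j)$. Since $2(B+1)\le B^2+3$, the average over $q$ is at most $3\delta+\delta(B^2+3)$. ∎

## C Proof of Proposition 1

Norms and inner products of functions are those of $L^2(\nu_1)$.

**Step 1: the view.** Step 3 produces an integer $p=p(D)$. Fix $m\ge\max(p/\eta,8/\eta^2)$. Since $\nu_1$ is non-atomic, some measurable $g:S\to\mathbb R^m$ is standard Gaussian under $\nu_1$. We have
$$\big\|g/|g|-g/\sqrt m\big\|^2\le\mathbb E(1-|g|^2/m)^2=2/m .$$
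By density of continuous functions and a cutoff, there is a continuous $u:S\to\mathbb R^m$ with $|u|\le1$, $u=0$ outside $U$, and $\|u-g/\sqrt m\|\le\eta$. Put $K(s,t)=u(s)\cdot u(t)$.

Call $Z=\xi\cdot g$, with $\xi\in\mathbb C^m$ and $|\xi|=1$, a *unit form*. The law of $|Z|^2$ is that of $\lambda\zeta_1^2+(1-\lambda)\zeta_2^2$, for independent standard real Gaussians and some $\lambda\in[0,1]$. For convex $\phi$, the expectation $\mathbb E\phi(|Z|^2)$ is convex in $\lambda$ and symmetric about $1/2$. It is therefore smallest when $|Z|^2$ is exponential. Taking $\phi(y)=-\sqrt y$ and $\phi(y)=(\sqrt y-\sqrt\Lambda)_+^2$ yields
$$\mathbb E|Z|\le\frac{\sqrt\pi}2,\qquad \mathbb E(|Z|-\sqrt\Lambda)_+^2\ge e^{-\Lambda}(\sqrt{\Lambda+1}-\sqrt\Lambda)^2\ge\frac{e^{-\Lambda}}{4(\Lambda+1)}.\tag{5}$$
The middle inequality also uses memorylessness and Jensen's inequality.

Now fix $h$ and $\nu_0$. Call $b$ *fast* if it satisfies the premise of (3), and *slow* otherwise.

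**Step 2: slow amplitudes have a small net.** Choose a maximal basis $v_1,\dots,v_n$ of the difference set of $h(\operatorname{supp}\nu_1)$. On $\operatorname{supp}\nu_1$ we have $h(s)=x_0+\sum_lc_l(s)v_l$ with $c(s)\in[-1,1]^n$. Every slow $b$ has $|b\cdot v_l|\le D$.

Let $\tau=0.001$ and cut $[-1,1]^n$ into boxes of side at most $\tau/D^2$. Their preimages under $c$ are pieces on which every slow $b\cdot h$ oscillates by at most $\tau$. On each piece, $\cos(b\cdot h)=\pm\sin\ell$, where $\ell$ is affine in $h$ and $|\ell|\le\pi/2+\tau<2$.

The function $\log(\sin y/y)$ is 1-Lipschitz on $[-2,2]$. So on each piece, $\cos(b\cdot h)$ equals a constant multiple of $\ell$ up to relative error $e^\tau-1$. The functions that are affine in $h$ on each piece form a space whose dimension is bounded in terms of $D$. Consequently, the family
$$\mathcal A=\big\{\,|\cos(b\cdot h)|/\|\cos(b\cdot h)\| : b\text{ slow},\ \|\cos(b\cdot h)\|>0\,\big\}$$
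contains a $0.02$-net whose size is bounded in terms of $D$ alone.

**Step 3: slow features are far from linear.** For each $A$ in this net, choose a maximal family of independent unit forms with $\langle A,|Z|-\mathbb E|Z|\rangle>0.03$. The centered moduli are orthogonal and have norm at most one. By Bessel's inequality, each family has at most $0.03^{-2}$ members.

Let $Y\subset\mathbb R^m$ be the orthogonal complement of the real and imaginary parts of all the chosen coefficient vectors. Its codimension is at most some $p(D)$. A unit form with $\xi\in Y+iY$ is independent of each chosen family. Maximality and (5) then give, for every $A\in\mathcal A$,
$$\langle A,|Z|\rangle\le\sqrt\pi/2+0.03+0.02<0.94 .$$

For a feature $f=f_{a,b}\circ h$, let $f_1$ be its orthogonal projection onto $\{\xi\cdot g:\xi\in Y+iY\}$, and put $\rho(f)=\|f-f_1\|^2$. If $b$ is slow, we have shown that $\|f_1\|\le0.94\|f\|$. Hence $\|f\|^2\le9\rho(f)$.

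**Step 4: nearly linear features are small.** Fix $\Lambda\ge1$. Since $|f|\le1$, we have $\rho(f)\ge\mathbb E(|f_1|-1)_+^2$. If $\|f_1\|^2>1/\Lambda$, then (5) gives
$$\rho(f)\ge\|f_1\|^2\,\frac{e^{-\Lambda}}{4(\Lambda+1)}.$$
Put $C_\Lambda=1+4(\Lambda+1)e^\Lambda\ge9$. Using $\|f\|^2=\|f_1\|^2+\rho(f)$ for fast $b$, and Step 3 for slow $b$, we obtain
$$\|f\|^2\le\Lambda^{-1}\mathbf 1_{\{b\text{ fast}\}}+C_\Lambda\rho(f).\tag{6}$$

**Step 5: testing the kernel.** Let $k\in\mathcal N$ have measure $\mu$ and uniform error $\varepsilon$, and put $\varepsilon'=\varepsilon+3\eta$. Since $K(s,s)=0$ outside $U$, integrating $k(h(s),h(s))$ against $\nu_0$ gives
$$\mu(b\text{ fast})\le2\varepsilon/\gamma.\tag{7}$$

Define two couplings $\mathbb E_\pm$ of $\nu_1$ with itself. Draw jointly Gaussian standard vectors $G,G'$ in $Y$ with correlation $\pm\frac12$. Then draw $s$ and $t$ independently from $\nu_1$, conditioned on $P_Yg(s)=G$ and $P_Yg(t)=G'$. Thus $\mathbb E_\pm\, g(s)\cdot g(t)=\pm\frac12\dim Y$.

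By Step 1, the averages $\mathbb EK(s,s)$ and $\mathbb E_\pm K(s,t)$ are within $3\eta$ of $1$ and $\pm\frac12$. The corresponding averages of $k(h(s),h(t))$ are therefore within $\varepsilon'$ of these values. In particular, $\int\|f\|^2d\mu\ge1-\varepsilon'$.

Let $f_j$ be the Hermite components of $\mathbb E[f\mid P_Yg]$; for $j=1$ this agrees with Step 3. Mehler's formula gives $\mathbb E_\pm f(s)\overline{f(t)}=\sum_j(\pm\frac12)^j\|f_j\|^2$. Hence
$$\|f\|^2-\mathbb E_+f(s)\overline{f(t)}+\mathbb E_-f(s)\overline{f(t)}=\rho(f)-\sum_{j\ge3\text{ odd}}2^{1-j}\|f_j\|^2\ge\tfrac34\rho(f).$$
The $\mu$-integral of the left side is at most $3\varepsilon'$, so $\int\rho(f)\,d\mu\le4\varepsilon'$. Integrating (6) and using (7),
$$1-\varepsilon'\le\frac{2\varepsilon'}{\gamma\Lambda}+4C_\Lambda\varepsilon'.$$
This holds for every $\Lambda\ge1$, so $\varepsilon'\ge\beta(\gamma)$. ∎

## D Lipschitz Embeddings

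### D.1 Proof of Theorem 2

We use two facts about a compactly supported $e$-dimensional integral current $T$ in Euclidean space with $\partial T=0$ and $e\ge1$. Derivatives are tangential, and they exist $\|T\|$-almost everywhere for Lipschitz maps.

- **Slicing** [16, §4.3]. Let $u$ be Lipschitz with values in $\mathbb R^r$, where $r\le e$. For almost every $y$, the slice $\langle T,u,y\rangle$ is an $(e-r)$-dimensional integral current without boundary, supported in $\operatorname{supp}T\cap u^{-1}(y)$. Its tangent space is $\ker du$ almost everywhere. The coarea identity $\int\|\langle T,u,y\rangle\|\,dy=J_ru\,\|T\|$ holds, where $J_ru$ is the Jacobian. For $r=1$, the slice is $\pm\partial(T\llcorner\{u\le y\})$.
- **Isoperimetry** [16, 4.2.10]. $T$ bounds an integral current of mass at most $C\,\mathbf M(T)^{1+1/e}$.

Map the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ into $S$ by $\iota(z)=((1+z_l)/2)_{l\le d}$. Extend $H=h\circ\iota$ to a Lipschitz map on $\mathbb R^{d+1}$. A *cycle* will mean a nonzero integral current without boundary, of dimension at least one, supported on $\mathbb S^d$.

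**Step 1: a constancy principle.** Suppose that a real Lipschitz function $v$ has derivative zero almost everywhere on a cycle $T$. We claim that $T\llcorner\{v=y\}$ is a cycle for some $y$.

Almost every slice by $v$ vanishes. So $T\llcorner\{v\le y\}$ has no boundary for almost every $y$. By convergence in mass, $T\llcorner\{v\in I\}$ then has no boundary for every interval $I$, including single points.

It remains to show that the image of $\|T\|$ under $v$ has an atom. Otherwise, for every $J$, the cycle $T$ is a sum of $J$ cycles of mass $\mathbf M(T)/J$. It then bounds a current of mass at most $CJ(\mathbf M(T)/J)^{1+1/e}$. This tends to zero as $J\to\infty$, forcing $T=0$, a contradiction.

**Step 2: an extremal cycle.** Let $n(T)$ be the affine dimension of $H(\operatorname{supp}T)$. Choose a cycle minimizing $n(T)/\dim T$, a ratio that takes finitely many values. Write $n=n(T)$ and $e=\dim T$, and let $V$ be the direction space of the affine hull. Comparison with the whole sphere gives $n/e\le D/d$.

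The measure $\|T\|$ is non-atomic and $\iota$ is at most two-to-one. So it suffices to find a probability measure $\nu\ll\|T\|$ satisfying (4) with $H$ in place of $h$, and to push it forward by $\iota$. If $n=0$, any such measure works. Assume $n\ge1$.

Let $A(z)$ be the derivative of $H$ along $T$, and put $N(z)=\{\theta\in V:\theta^\top A(z)=0\}$. For a subspace $W\subset V$, define
$$r_W(z)=\operatorname{rank}P_WA(z)=\dim W-\dim(W\cap N(z)).$$

**Step 3: ranks along a flag.** Let $W_1\subset\dots\subset W_k$ be subspaces of $V$. Let $(r_1,\dots,r_k)$ be the lexicographically largest value that $(r_{W_i}(z))_i$ takes on a set of positive $\|T\|$-measure. We claim that
$$r_i\ge\frac en\dim W_i\qquad\text{for every } i.\tag{8}$$

Fix $i$ and put $r=r_i$. The claim is clear if $r=e$, so assume $r<e$. From a fixed basis adapted to the flag we can select $\theta_1,\dots,\theta_r$ with two properties:

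- the first $r_j$ vectors lie in $W_j$, for each $j\le i$;
- the map $u=(\theta_l\cdot H)_{l\le r}$ has rank $r$ on a set of positive measure.

Indeed, greedy selection works at each point with ranks $(r_1,\dots,r_k)$, and there are only finitely many selections.

Wherever $u$ has rank $r$, we have $r_{W_j}(z)\ge r_j$ for all $j\le i$. Lexicographic maximality forces equality at almost every such point. There $\ker du=\ker P_{W_i}A$.

By the coarea identity, the slices by $u$ are nonzero for a set of $y$ of positive measure, and almost all of them are carried by these points. We obtain a cycle $T'$ of dimension $e-r$ on which $P_{W_i}H$ has derivative zero almost everywhere. If $r=0$, take $T'=T$.

Apply Step 1 to the coordinates of $P_{W_i}H$ in turn. This gives a cycle $T''$ of dimension $e-r$, supported in $\operatorname{supp}T$, on which $P_{W_i}H$ is constant. Hence $n(T'')\le n-\dim W_i$. Minimality of $T$ now gives
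$$\frac{n-\dim W_i}{e-r}\ge\frac ne,$$
which is (8).

**Step 4: an arbitrary distribution of directions.** Let $\pi$ be a probability measure on the unit sphere of $V$. We use its Harder–Narasimhan flag. Starting from $W_0=\{0\}$, choose $W_i\supsetneq W_{i-1}$ to maximize
$$\kappa_i=\frac{\pi(W_i)-\pi(W_{i-1})}{\dim W_i-\dim W_{i-1}},$$
until $W_k=V$. The maxima exist because $W\mapsto\pi(W)$ is upper semicontinuous on Grassmannians. Maximality also gives $\kappa_1\ge\dots\ge\kappa_k$. Put $\kappa_{k+1}=0$ and $r_0=0$.

Take a point $z$ with the ranks $(r_i)$ of Step 3. The subspace $W'_i=W_{i-1}+(N(z)\cap W_i)$ has codimension $r_i-r_{i-1}$ in $W_i$. Maximality of $\kappa_i$ implies
$$\pi(W_i\setminus W_i')\ge\kappa_i(r_i-r_{i-1}).$$
The sets $W_i\setminus W_i'$ are disjoint and miss $N(z)$. Summing by parts and using (8),
$$\pi(V\setminus N(z))\ge\sum_i(\kappa_i-\kappa_{i+1})r_i\ge\frac en\sum_i\kappa_i(\dim W_i-\dim W_{i-1})=\frac en\ge\frac dD .$$
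This holds for all $z$ in a set of positive $\|T\|$-measure.

**Step 5: one measure for all directions.** For probability measures $\nu\ll\|T\|$, consider
$$\Phi(\nu,\pi)=(\nu\otimes\pi)\{(z,\theta):\theta\notin N(z)\}.$$
This is affine in each variable and continuous in the $L^1$ density of $\nu$. By Fatou's lemma, it is lower semicontinuous in $\pi$, which ranges over a compact convex set. Sion's theorem [17] and Step 4 give
$$\sup_\nu\min_\pi\Phi=\min_\pi\sup_\nu\Phi\ge d/D .$$
So some $\nu$ satisfies
$$\inf_{\theta\in V,\ |\theta|=1}\nu\{z:\theta^\top A(z)\ne0\}>\gamma.\tag{9}$$

**Step 6: oscillation.** Let $t_j\to\infty$, and let $\theta_j\to\theta$ be unit vectors in $V$. We claim that
$$\int_{\{\theta^\top A\ne0\}}e^{it_j\theta_j\cdot H}\,d\nu\longrightarrow0.$$

By rectifiability and $C^1$ Lusin approximation, the domain is, up to a null set, a countable disjoint union of pieces of the following kind. Each piece lies in a $C^1$ coordinate box. On the piece, $H$ agrees with a $C^1$ map $\widetilde H$. On the box, one partial derivative of $\theta\cdot\widetilde H$ is bounded away from zero.

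By approximation in $L^1$, it suffices to treat a continuous, compactly supported density on one box. Substitute $\theta_j\cdot\widetilde H$ for the corresponding coordinate and integrate out the others. The integral becomes $\int e^{it_jy}p_j(y)\,dy$, where $p_j$ converges in $L^1(\mathbb R)$. The Riemann–Lebesgue lemma proves the claim.

With (9), the claim gives $\limsup_j|\int e^{it_j\theta_j\cdot H}d\nu|<1-\gamma$. Compactness of the unit sphere yields (4). ∎

### D.2 Proof of Theorem 3

Let $0<\gamma<\gamma'<d/D$, and apply Theorem 2 with $\gamma'$. Since $\cos^2y=(1+\cos2y)/2$,
$$|P_Vb|\ge R\quad\Longrightarrow\quad\int\cos^2(b\cdot h)\,d\nu\ge\gamma'/2 .$$
Choose a relatively open ball $U$ centered in $\operatorname{supp}\nu$, with $\nu(U)\le(\gamma'-\gamma)/2$ and $\operatorname{diam}h(U)\le1/R$. Let $\nu_1$ be the normalized restriction of $\nu$ to a smaller concentric closed ball. Let $\nu_0$ be the restriction of $\nu$ to $S\setminus U$.

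If $b\cdot h$ oscillates by more than $D\ge1$ on $\operatorname{supp}\nu_1$, then $|P_Vb|\ge R$. Hence (3) holds. Apply Proposition 1, and let $\eta\to0$ and $\gamma\uparrow d/D$. ∎

### D.3 Proof of Corollary 2

Choose a subsegment whose image has the least affine dimension $n$, and let $V$ be its direction space. If $n=0$, then (4) is vacuous for length measure on this subsegment.

Otherwise, minimality implies that $\{\theta\cdot h'\ne0\}$ is open and dense in the subsegment for each nonzero $\theta\in V$. We can therefore choose $J\ge n$ points inductively so that any $n$ of their tangent vectors are independent. This property persists on small disjoint neighborhoods of the points.

Let $\nu$ be the average of the uniform measures on these neighborhoods. Each nonzero $\theta\in V$ annihilates a tangent vector in at most $n-1$ of them. So (9), and hence (4), holds for every $\gamma<1-(n-1)/J$.

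In both cases, the argument of App. D.2 gives $\operatorname{err}(h)\ge\beta(\gamma)\ge\gamma/94$ for every $\gamma<1$. ∎

## E Proof of Theorem 4

Stromquist and Woodall [18] proved the following. Given $q$ non-atomic probability measures on $[0,1]$ and $\alpha\in[0,1]$, some union of at most $q$ intervals has mass $\alpha$ for all of them.

It follows that, for any continuous $\Gamma:[0,1]\to\mathbb R^n$, the vector $\alpha(\Gamma(1)-\Gamma(0))$ is a sum of increments of $\Gamma$ over at most $n+1$ non-overlapping intervals. For polygonal $\Gamma$, apply the theorem to $dt$ and the normalizations of $(\Gamma_l'+C)\,dt$, with $C$ large. The general case follows by uniform approximation and compactness of the endpoints.

**Step 1: the views.** Fix disjoint closed subcubes $I_0,\dots,I_D$ of $S$. Put $\gamma=1/(64D^2)$ and $\eta=\beta(\gamma)/6$. Let $K_j$ be given by Proposition 1, with $\nu_1$ uniform on $I_j$ and $U$ the complement of the other subcubes.

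Given $h$, take a maximal basis $v_1,\dots,v_n$ of $\bigcup_j(h(I_j)-h(I_j))$. These vectors are increments of $h$ in at most $D$ subcubes. Let $I_j$ be one that is not used. It suffices to verify (3) for this $j$. If $n=0$, there is nothing to verify.

**Step 2: the measure.** For $\sigma\in\{\pm1\}^n$, put $v_\sigma=\sum_l\sigma_lv_l$. Each $\sigma_lv_l$ is the increment of $h$ along a segment in a subcube other than $I_j$. Concatenating translates of the image paths gives a path from $0$ to $v_\sigma$ in an $n$-dimensional space.

Apply the consequence of [18] above, and cut the intervals at the $n-1$ junctions. After padding with zero increments,
$$\alpha v_\sigma=\sum_{i=1}^{2n}\big(h(s_i)-h(t_i)\big),\tag{10}$$
with all points in subcubes other than $I_j$. For each $\sigma$, the solutions $(\alpha,(s_i,t_i)_i)$ form a compact set, so the points can be chosen measurably in $\alpha$. Draw $\alpha$ and $\sigma$ uniformly and independently. Let $\nu_0$ be the average of the laws of the $4n$ points.

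**Step 3: the gap.** The function $|\sin|$ is subadditive, and $|\sin(x-y)|\le|\cos x|+|\cos y|$. By (10) and Cauchy–Schwarz,
$$\mathbb E\sin^2(\alpha\,b\cdot v_\sigma)\le16n^2\int\cos^2(b\cdot h)\,d\nu_0 .$$

Suppose that $\operatorname{osc}(b\cdot h;I_j)>D$. Since the basis is maximal, $|b\cdot v_l|>1$ for some $l$. Flipping $\sigma_l$ shows that $|b\cdot v_\sigma|>1$ with probability at least $\frac12$. For $|y|\ge1$,
$$\int_0^1\sin^2(\alpha y)\,d\alpha=\frac12-\frac{\sin2y}{4y}\ge\frac14 .$$
Thus $\int\cos^2(b\cdot h)\,d\nu_0\ge1/(128D^2)=\gamma/2$. Proposition 1 gives $\operatorname{dist}(K_j,h)\ge\beta(\gamma)/2$, and (2) gives the stated order. ∎

## F Limitation

A factor of two remains in Corollary 1. The matching rate concerns Lipschitz embeddings that serve all views. For merely continuous embeddings, or for $D+1$ views, we only place the optimal worst-case error between the orders $D^{-2}\log(eD)$ and $\delta\log(e/\delta)$. The construction does not bound the number of mixture components or the size of the frequencies, and we make no claim that variational training finds it.
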